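# Tight Error Rates for Maximum-Margin Deep Diagonal Networks from Sparse Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Margin maximization is a standard account of how an over-parameterized classifier selects one of its many perfect fits. For a diagonal linear network of depth $L$, it amounts to minimizing the $\ell_{2/L}$-norm, so depth is expected to help with sparse targets. Tight rates, however, are available only in the convex case $L=2$, where the error decays like $n^{-1/3}$ even with clean labels. In this work, we determine the noiseless error under Gaussian inputs at every depth $L\ge3$. The answer is an explicit equation in the soft sparsity of the target, and it is tight for each individual target, with no logarithmic loss. For $s$-sparse targets in dimension $d$, the worst-case error at depth $L$ has order $(s\log(ed/s)/n)^{(L-1)/(L+1)}$. As a result, a network of fixed depth $L\geq 3$ is minimax optimal over $\ell_p$-balls, $0\le p\le1$, exactly when $p\ge2/L$. Depth $\log n$ is optimal over all of these balls at once.

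## 1 Introduction

Modern classifiers often have enough parameters to fit their training labels in many ways, so their accuracy depends on which fit is selected. For homogeneous networks, this selection is closely tied to the margin. Global minimizers of the logistic loss approach the maximum margin as weight decay vanishes (Wei et al., 2019), and gradient methods approach stationary points of the margin problem (Lyu and Li, 2020). Diagonal linear networks are the simplest models in which depth changes this problem. At depth $L$, the margin is measured in the $\ell_q$-norm with $q=2/L$ (Gunasekar et al., 2018). A small exponent favors sparse vectors, which suggests that these networks should learn sparse targets from few examples.

For two layers, this suggestion is misleading. With Gaussian inputs and clean labels, an $s$-sparse halfspace can be learned to error $s/n$, up to logarithms (Jacques et al., 2013). Chinot et al. (2022) obtained only the rate $(s/n)^{1/3}$ for the maximum $\ell_1$-margin classifier. Stojanovic et al. (2024) then proved that this slow rate is real, and found its leading constant. The classifier spends irrelevant coordinates on pushing the examples nearest to the boundary away from it.

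Several lines of work address related questions. Interpolation under convex norms has been analyzed for $\ell_1$ (Wang et al., 2022), for exponents above one (Donhauser et al., 2022; Adamczak et al., 2026), and for more general norms and distributions (Barzilai and Shamir, 2026). Exponents below one serve as measures of soft sparsity in regression (Wang et al., 2014) and as objectives in compressed sensing (Chartrand and Staneva, 2008). Koltchinskii and Panchenko (2005) show that margin bounds improve when the coefficients decay quickly, but such bounds do not say which margin is attainable. One-bit compressed sensing provides guarantees for estimators that are given a set containing the target (Oymak and Recht, 2015). To our knowledge, the noiseless error rate of the maximum-margin network has not been determined for any $L\ge3$. The objective is then nonconvex, and the convex Gaussian minimax theorem used for $L=2$ no longer gives matching bounds.

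In this paper, we answer two questions: how accurate is the maximum-margin network of depth $L$ on a given target, and how much depth does it need in order to adapt to sparsity. We show that the error is determined by the smallest $\ell_q$-norm among the approximations of the target. For sparse targets, the exponent $1/3$ becomes $(L-1)/(L+1)$. Thus each additional layer improves the exponent, no fixed depth is optimal, and logarithmic depth is optimal. The proof combines a margin bound with a procedure that repairs the margin of an approximate classifier using few coordinates.

## 2 Problem formulation

We observe $n$ independent examples $(x_i,y_i)$ with $x_i\sim N(0,I_d)$ and $y_i=\operatorname{sign}\langle x_i,w^*\rangle$. The target $w^*$ is a fixed unit vector, and $d\ge n$ throughout. The classification error of $w\neq0$ is
$$
R(w)=\mathbb P\big(\operatorname{sign}\langle x,w\rangle\ne\operatorname{sign}\langle x,w^*\rangle\big)=\frac{\angle(w,w^*)}{\pi}.
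$$

A diagonal linear network of depth $L\ge2$ computes $x\mapsto\langle x,w\rangle$, where $w=u_1\odot\cdots\odot u_L$ is the coordinatewise product of its layers. By the inequality of arithmetic and geometric means, the least value of $L^{-1}\sum_l\|u_l\|_2^2$ that realizes $w$ is $\|w\|_q^q=\sum_j|w_j|^q$, with $q=2/L$. Maximizing the margin is therefore equivalent to solving
$$
\min_{w\in\mathcal F}\|w\|_q,\qquad \mathcal F=\{w:\ y_i\langle x_i,w\rangle\ge1\text{ for all }i\}. \tag{1}
$$
Almost surely, $\mathcal F$ contains a multiple of $w^*$ and the minimum is attained.

We write $\hat w$ for any element of $\mathcal F$ whose $\ell_q$-norm is at most twice the minimum. All our statements hold simultaneously for every such $\hat w$. In particular, they cover the exact maximizers of the margin.

**Notation.** The letters $c$ and $C$, with or without subscripts, denote positive absolute constants, which do not depend on $L$. Those without subscripts may change between occurrences. "With high probability" means with probability at least $1-Cd^{-c}$. We write $t_\pm=\max\{\pm t,0\}$. For vectors, this operation, inequalities, and the addition of scalars are understood coordinatewise. For $0<q\le1$ and $k>0$, let
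$$
r_q=\frac{2q}{2-q},\qquad \kappa_q(w)=\|w\|_q^{r_q},\qquad H(k)=k\log\big(e\max\{1,d/k\}\big).
$$
We also set $r_0=0$ and $\kappa_0(w)=\|w\|_0$. A $k$-sparse unit vector has $\kappa_q\le k$, with equality if it has $k$ nonzero entries of equal magnitude. Table 1 lists the main symbols.

*Table 1: Main symbols.*

| Notation | Meaning |
|---|---|
| $L,\ q$ | The depth and the exponent $2/L$, for which $r_q=2/(L-1)$ |
| $\kappa_q(w)$ | The effective number of coordinates of $w$ |
| $H(k)$ | The complexity of choosing $k$ coordinates |
| $S_q(\varepsilon)$ | The soft sparsity of $w^*$ at resolution $\varepsilon$ |
| $\varepsilon_q$ | The critical resolution |
| $\lambda$ | The sparse rate $s\log(ed/s)/n$ |

## 3 Characterization of the classification error using the $\ell_q$-norm

We first explain informally what determines the error. Take a vector $\theta$ within distance $\varepsilon$ of $w^*$. The rescaled vector $\theta/\varepsilon$ satisfies all but about $n\varepsilon$ of the constraints in (1). A correction with $k$ nonzero coordinates and constant Euclidean norm can repair about $H(k)$ constraints. Increasing $\varepsilon$ makes $\theta/\varepsilon$ cheaper and the correction more expensive, and the minimizer balances the two costs.

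Accordingly, for $0<\varepsilon<1$ we define
$$
S_q(\varepsilon)=\min\{\kappa_q(\theta/\varepsilon):\ \|\theta-w^*\|_2\le\varepsilon\}.
$$
This function is continuous and decreases strictly from $\infty$ to $0$, while $H$ is continuous and increasing. Hence there is a unique $\varepsilon_q\in(0,1)$ such that
$$
n\,\varepsilon_q=H\big(S_q(\varepsilon_q)\big). \tag{2}
$$

**Theorem 1 (Error of maximum-margin networks).** *Let $w^*$ be any unit vector and let $q=2/L$.*

*(a) For every $L\ge2$, with high probability, $R(\hat w)\le C\varepsilon_q$.*

*(b) If $L\ge3$, $\varepsilon_q\le c$ and $S_q(\varepsilon_q)\ge CL^2$, then with high probability, $R(\hat w)\ge cL^{-3/2}\varepsilon_q$.*

All proofs are given in the appendices.

**Remark 1.** Since $\|\theta\|_q\ge\|\theta\|_2\ge1-\varepsilon$, we have
$$
S_q(\varepsilon)\ge(2\varepsilon)^{-r_q}\ge1\qquad\text{for }\varepsilon\le1/2. \tag{3}
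$$
At a fixed depth $L\ge3$, the conditions of part (b) therefore hold as soon as $\varepsilon_q$ is small. In that case $R(\hat w)$ has the exact order $\varepsilon_q$, whether or not the target is sparse.

**Remark 2.** The critical resolution satisfies $\varepsilon_q\le2\varepsilon_p$ whenever $q\le p\le1$ (Lemma 8). Adding layers thus never worsens the guarantee by more than a factor of two.

**Remark 3.** Part (b) does not extend to all local minimizers of (1). For $w^*=e_1$ and $q<1$, the smallest feasible multiple of $e_1$ has zero error. It is locally optimal, because a perturbation $v$ of the other coordinates costs $\|v\|_q^q$ and saves only $O(\|v\|_1)$. The error in part (b) is incurred by making the margin larger.

We next solve (2) for sparse targets. For an integer $1\le s\le d$, let $\lambda=H(s)/n$.

**Corollary 2 (Sparse targets).** *If $w^*$ is $s$-sparse and $L\ge2$, then with high probability,*
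$$
R(\hat w)\le C\lambda^{\frac{L-1}{L+1}}.
$$
*Suppose also that $w^*$ has $s$ nonzero entries of equal magnitude, $L\ge3$, $\lambda\le c$, and $s\lambda^{-2/(L+1)}\ge CL^2$. Then with high probability,*
$$
R(\hat w)\ge cL^{-3/2}\lambda^{\frac{L-1}{L+1}}.
$$

**Example.** Let $d=n^2$, and let $w^*$ have a fixed number of nonzero entries, all equal. At depths $3$, $4$ and $9$, the error has the exact orders $(\log n/n)^{1/2}$, $(\log n/n)^{3/5}$ and $(\log n/n)^{4/5}$.

**Extension to approximately sparse targets.** For $0\le p\le1$, let $\mathcal W_p(s)$ be the set of unit vectors with $\kappa_p(w)\le s$. For $p>0$, these are the unit vectors in the $\ell_p$-ball of radius $s^{1/p-1/2}$.

**Corollary 3 (Adaptation).** *Let $0\le p\le1$, $s\ge4$ and $\lambda\le c$.*

*(a) Let $p'=\max\{p,2/L\}$. For each $w^*\in\mathcal W_p(s)$, with high probability, $R(\hat w)\le C\lambda^{(2-p')/(2+p')}$.*

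*(b) For every learning rule, there is a target $w^*\in\mathcal W_p(s)$ on which its error is at least $c\lambda^{(2-p)/(2+p)}$ with probability at least $1/2$.*

Part (b) is a standard application of Fano's inequality. We prove it because the comparison below needs it without logarithmic loss.

**Remark 4.** The targets in the lower bound of Corollary 2 belong to every $\mathcal W_p(s)$. Hence a fixed depth $L\ge3$ attains the minimax rate over $\mathcal W_p(s)$ as $\lambda\to0$ if and only if $p\ge2/L$.

**Remark 5.** If $L\ge\log n$, then $\lambda^{(L-1)/(L+1)}\le e^2\lambda$. The same classifier is then minimax optimal, up to an absolute constant, for all $p$ and $s$ in Corollary 3, without knowing either. This depth is nearly necessary. For $s\ge CL^2$, Corollary 2 shows that error $O(\lambda)$ requires $L\log L\ge c\log(1/\lambda)$.

## 4 Margin bounds and sparse repair

### 4.1 From margin to error

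The first ingredient of Theorem 1 bounds the error of every separating vector by its effective number of coordinates.

**Theorem 4 (Margin bound).** *With high probability, for all $0<q\le1$ and all $w\in\mathcal F$,*
$$
R(w)\le C\,\frac{H(\lceil\kappa_q(w)\rceil)}{n}.
$$

**Remark 6.** Theorem 4 requires no optimality, so it applies to any separating vector found by gradient descent. Letting $q\to0$ gives $R(w)\le CH(\|w\|_0+1)/n$. Together with Corollary 2, this shows that at a fixed depth $L\ge3$, the vector $\hat w$ has at least of order $(n/\log d)^{2/(L+1)}$ nonzero coordinates even when $w^*=e_1$.

### 4.2 Repairing the margin with few coordinates

The second ingredient turns an approximation of the target into an element of $\mathcal F$. Every constraint must be satisfied, and repairing some constraints disturbs the others. We therefore work in stages. Each stage selects coordinates correlated with the current deficits, and uses half the step size and half as many coordinates as the previous stage.

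Staged repair goes back to the work of Kim and Roche (1998) on the binary perceptron. Choosing the best column from each of several groups is the encoding step of Venkataramanan et al. (2014). Our procedure uses $w^*$, and its only role is to certify that a large margin exists.

> **Algorithm 1: Sparse repair**
>
> **Input:** a vector $\theta$, a resolution $\varepsilon$, and a budget $K=2^J$.
>
> 1. Take $N=\lfloor d/3\rfloor$ disjoint triples of coordinates. On the $l$-th triple, choose a unit vector $\phi_l$ orthogonal to $w^*$ and $\theta$. Set $Z_l=(y_i\langle x_i,\phi_l\rangle)_{i\le n}$ and $t^{(0)}=(y_i\langle x_i,\theta\rangle/\varepsilon-10)_{i\le n}$. Let $k_j=2^{-j}K$ and $M_j=\lfloor\sqrt{N/k_j}\rfloor$.
> 2. For $j=0,\dots,J-1$:
>    - Let $b_j=t^{(j)}_-/\|t^{(j)}_-\|_2$. If $t^{(j)}_-=0$, use a fixed nonnegative unit vector.
>    - Form $k_j$ disjoint groups of $M_j$ indices that have not been examined before. From each group, select the index that maximizes $\langle Z_l,b_j\rangle$.
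>    - Summing over the selected indices, set $v_j=k_j^{-1/2}\sum\phi_l$ and $U_j=k_j^{-1/2}\sum Z_l$.
>    - Draw an independent $\zeta_j\sim N(0,1)$. Set $\xi_j=U_j+(\zeta_j-\langle U_j,b_j\rangle)b_j$ and $t^{(j+1)}=2(t^{(j)}_++\xi_j)+9$.
> 3. Among $M_J$ unexamined indices, find one with $t^{(J)}+Z_l\ge0$. Set $v_J=\phi_l$ and $U_J=Z_l$.
>
> **Output:** $v=\sum_{j=0}^J2^{-j}v_j$.

**Theorem 5 (Sparse repair).** *There are constants $c_0\le1/2$ and $C_0\ge1$ with the following property. Let $0<\varepsilon\le1/2$, $1\le k\le c_0d$ and $n\varepsilon\le H(k)$, and fix $\theta$ with $\|\theta-w^*\|_2\le\varepsilon$. With high probability, there is a vector $v$ with $\|v\|_0\le Ck$ and $\|v\|_2\le2$ such that $\theta/\varepsilon+v\in\mathcal F$. Consequently, for all $0<q\le1$,*
$$
\min_{w\in\mathcal F}\|w\|_q^q\le\|\theta/\varepsilon\|_q^q+C_0k^{1-q/2}. \tag{4}
$$

**Remark 7.** The correction is exactly sparse, so the constant in (4) does not deteriorate as $q\to0$. This is what allows the depth to grow with $n$.

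## 5 Conclusion

We have characterized the noiseless error of maximum-margin diagonal networks by one equation in the soft sparsity of the target. Depth $L$ exploits $\ell_p$-sparsity optimally down to $p=2/L$, and its rate saturates there. Logarithmic depth removes the saturation.

Several questions remain. First, our bounds differ by a factor $L^{3/2}$, and we do not identify the leading constant. Second, the lower bound concerns nearly global maximizers of the margin, and it does not tell us which stationary point gradient descent selects. Third, the proofs rely on isotropic Gaussian inputs and clean labels.

# Appendices

## A Proof of Theorem 1

We begin with three facts about $H$ that follow from its definition. For $D\ge1$ and $k>0$,
$$
\frac{D}{1+\log D}\,H(k)\le H(Dk)\le D\,H(k). \tag{5}
$$
For integers $1\le k\le d$, we have $\binom dk\le e^{H(k)}$. Finally, $H(k)\ge\max\{k,\log(ed)\}$ for $k\ge1$, so for every absolute constant $c$,
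$$
\sum_{k=1}^\infty e^{-cH(k)}\le Cd^{-c/2}. \tag{6}
$$

The following sparse approximation bound is standard (Chartrand and Staneva, 2008; Foucart et al., 2010).

**Lemma 6.** *Sort the coordinates of $w$ by decreasing magnitude, and split $w=w^{(0)}+w^{(1)}+\cdots$ into consecutive blocks of $k$ coordinates. For $0<q\le1$,*
$$
\sum_{j\ge1}\|w^{(j)}\|_2\le k^{1/2-1/q}\|w\|_q=\big(\kappa_q(w)/k\big)^{1/r_q}.
$$

*Proof.* Every entry of $w^{(j)}$ has magnitude at most $k^{-1/q}\|w^{(j-1)}\|_q$. Hence $\|w^{(j)}\|_2\le k^{1/2-1/q}\|w^{(j-1)}\|_q$. Since $q\le1$, we have $\sum_j\|w^{(j)}\|_q\le(\sum_j\|w^{(j)}\|_q^q)^{1/q}=\|w\|_q$. ∎

Let $P$ be the orthogonal projection onto the complement of $w^*$. Put $g_i=\langle x_i,w^*\rangle$ and $z_i=y_iPx_i$. The vectors $z_i$ are independent $N(0,P)$ vectors, they are independent of all the $g_i$, and
$$
y_i\langle x_i,w\rangle=\langle w,w^*\rangle|g_i|+\langle z_i,w\rangle. \tag{7}
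$$

**Lemma 7.** *Let $k\ge1$ and $1\le m\le n/4$ be integers. Let $I$ index the $m$ smallest values of $|g_i|$, and let $\operatorname{Avg}$ denote the average over $i\in I$.*

*(i) With probability at least $1-e^{-m/4}$, $\max_{i\in I}|g_i|\le4m/n$.*

*(ii) With probability at least $1-e^{-H(k)}$, every $k$-sparse $v$ satisfies $|\operatorname{Avg}\langle z_i,v\rangle|\le3\sqrt{H(k)/m}\,\|Pv\|_2$.*

*(iii) If $m\ge CH(k)$, then with probability at least $1-e^{-cm}$, every $k$-sparse $v$ satisfies $\frac13\|Pv\|_2\le\operatorname{Avg}\big(\langle z_i,v\rangle_-\big)\le\frac12\|Pv\|_2$.*

*Proof.* For $\tau\le1$, we have $\mathbb P(|g_i|\le\tau)\ge\tau/2$. The number of indices with $|g_i|\le4m/n$ is thus binomial with mean at least $2m$, and Chernoff's bound gives (i).

For the other parts, condition on the $g_i$. Let $T$ be the set of unit vectors of the form $Pv$ with $v$ being $k$-sparse. It is a union of at most $e^{H(k)}$ unit spheres of subspaces of dimension at most $k$. Let $G\sim N(0,I_d)$. The supremum of $\langle G,\cdot\rangle$ over one such sphere is $1$-Lipschitz in $G$ and has mean at most $\sqrt k$. By Gaussian concentration, the supremum over $T$ has mean at most $\sqrt k+\sqrt{2H(k)}\le3\sqrt{H(k)}$. It exceeds $3\sqrt{H(k)}$ with probability at most $e^{H(k)}e^{-2H(k)}$. Since $\operatorname{Avg}z_i$ has the law of $PG/\sqrt m$, this proves (ii).

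For (iii), we argue as in Plan and Vershynin (2014). Let
$$
F=\sup_{u\in T}\Big|\operatorname{Avg}\big(\langle z_i,u\rangle_-\big)-(2\pi)^{-1/2}\Big|.
$$
Symmetrization and contraction (Ledoux and Talagrand, 1991) each cost a factor of two, so $\mathbb EF\le12\sqrt{H(k)/m}\le1/40$. Moreover, $F$ is $m^{-1/2}$-Lipschitz in the underlying Gaussian matrix. Thus $F\le1/20$ with probability at least $1-e^{-cm}$. ∎

We now prove Theorem 1 using Theorems 4 and 5, which are proved independently in Appendices C and D. Write $\varepsilon=\varepsilon_q$ and $k=S_q(\varepsilon)$, so that $n\varepsilon=H(k)$. We repeatedly use the identity $\|w\|_q^q=\kappa_q(w)^{1-q/2}$.

**Upper bound.** The claim is trivial if $\varepsilon>c_0$, so assume $\varepsilon\le c_0$. Then $k\ge1$ by (3), and $k\le H(k)=n\varepsilon\le c_0d$. Apply Theorem 5 to a vector $\theta$ that attains $S_q(\varepsilon)$. It gives $\min_{\mathcal F}\|w\|_q^q\le(1+C_0)k^{1-q/2}$. Therefore
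$$
\kappa_q(\hat w)\le C_1k,\qquad C_1=4(1+C_0)^2. \tag{8}
$$
Theorem 4 and (5) now give $R(\hat w)\le CH(k)/n=C\varepsilon$.

**Lower bound.** We show that an overly accurate $\hat w$ would have a large Euclidean margin, and then that it cannot have such a margin. Take the constants in part (b) so that $\varepsilon\le c_0$ and $k\ge(192DL)^2$, where $D=C_0^2$. Set
$$
\eta=\frac{\varepsilon}{DL},\qquad \delta=\frac{c_1\eta}{\sqrt L},\qquad a(\rho)=\min\{\|\theta\|_q:\|\theta-w^*\|_2\le\rho\},
$$
where $c_1\le1$ is chosen at the end. Let $\gamma=1/\|\hat w\|_2$ and $u=\gamma\hat w$. Suppose that
$$
\|u-w^*\|_2\le\delta. \tag{9}
$$
We derive a contradiction on an event of high probability that does not depend on the choice of $\hat w$.

*Step 1: the margin is large.* By (5), $n\eta=H(k)/(DL)\le H(k/(DL))$, and $k/(DL)\ge1$. Apply Theorem 5 with resolution $\eta$, sparsity $k/(DL)$, and a vector attaining $a(\eta)$. Since $q/2=1/L$ and $L^{1/L}\le2$, the last term in (4) is
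$$
C_0(DL)^{-1+1/L}k^{1-q/2}\le qk^{1-q/2}\le qS_q(\eta)^{1-q/2}=q\,\big(a(\eta)/\eta\big)^q .
$$
Hence $\|\hat w\|_q\le2(1+q)^{1/q}a(\eta)/\eta\le6a(\eta)/\eta$. On the other hand, (9) and $\delta\le\eta$ give $\gamma\|\hat w\|_q=\|u\|_q\ge a(\eta)$. Therefore
$$
\gamma\ge\eta/6. \tag{10}
$$

*Step 2: examples near the boundary.* By (5), $H(k)\ge k\log(ed)/(1+\log k)\ge\frac12\sqrt k\log(ed)$. Our assumption on $k$ then gives $n\eta\ge96\log(ed)$. So $m=\lfloor n\eta/48\rfloor$ satisfies
$$
m\ge n\eta/96\ge\log(ed).
$$
Apply Lemma 7 with this $m$, and let $\bar z=\operatorname{Avg}z_i$. With high probability, $|g_i|\le\eta/12\le\gamma/2$ for all $i\in I$. Averaging the constraints $y_i\langle x_i,u\rangle\ge\gamma$ over $I$ and using (7), we get
$$
\langle\bar z,u\rangle\ge\gamma/2. \tag{11}
$$

*Step 3: sparse approximation.* Let $\theta$ be a deterministic vector attaining $a(\delta)$. Since $\|P\theta\|_2\le\delta$, we have $\langle\bar z,\theta\rangle\le\delta$ with probability at least $1-e^{-m/2}$.

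Put $v=u-\theta$, so that $\|v\|_2\le2\delta$. By (9) and the minimality of $\theta$, we have $\|v\|_q^q\le2\|u\|_q^q$. Then (8) gives $\kappa_q(v/\gamma)\le4C_1k$. Let $k'=\lceil4C_1Bk\rceil$ for a constant $B\ge2$. Lemma 6, with blocks of size $k'$ and $1/r_q=(L-1)/2$, gives
$$
\sum_{j\ge0}\|v^{(j)}\|_2\le2\delta+\gamma B^{-(L-1)/2}.
$$
We have $H(k')\le8C_1BH(k)$ and $m\ge H(k)/(96DL)$. Apply Lemma 7(ii) with sparsity $k'$ to each block. For a constant $C_2$ that does not depend on $B$, we obtain
$$
\langle\bar z,u\rangle\le\delta+2C_2\sqrt{BL}\,\delta+C_2\sqrt L\,B^{-(L-2)/2}\gamma. \tag{12}
$$

For $L\ge3$ and $B\ge2$, we have $\sqrt L\,B^{-(L-2)/2}\le\sqrt{3/B}$. This is the only place where $L\ge3$ is needed. Fix $B$ so that the last term of (12) is at most $\gamma/4$. Then (10), (11) and (12) imply
$$
\frac{\eta}{24}\le\frac\gamma4\le(1+2C_2\sqrt B)\sqrt L\,\delta=(1+2C_2\sqrt B)\,c_1\eta .
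$$
This is false when $c_1$ is small enough, so (9) fails. The angle between two unit vectors is at least their distance. Hence $R(\hat w)\ge\delta/\pi=cL^{-3/2}\varepsilon$. ∎

## B Soft sparsity and proofs of the corollaries

**Lemma 8.** *If $0<q\le p\le1$, then $\varepsilon_q\le2\varepsilon_p$.*

*Proof.* We may assume that $\varepsilon=\varepsilon_p<1/2$. Let $\theta$ attain $k=S_p(\varepsilon)\ge1$, and let $\theta^{(0)}$ keep its $K=\lceil k\rceil$ largest coordinates. Lemma 6 gives $\|\theta-\theta^{(0)}\|_2\le\varepsilon$. By Hölder's inequality,
$$
\|\theta^{(0)}\|_q\le K^{1/q-1/p}\|\theta\|_p\le\varepsilon K^{1/q-1/2}.
$$
Thus $S_q(2\varepsilon)\le K\le2k$, and $H(S_q(2\varepsilon))\le2H(k)=2n\varepsilon$. The claim follows from (2) and monotonicity. ∎

For $0\le p\le1$ and $\lambda<1$, define
$$
\bar\varepsilon=\lambda^{1/(1+r_p)}=\lambda^{(2-p)/(2+p)},\qquad \bar k=s\,\bar\varepsilon^{-r_p}.
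$$
Since $\lambda\ge s/d$, we have $1\le\bar\varepsilon^{-r_p}\le\lambda^{-2/3}\le(d/s)^{2/3}$. So $\log(ed/\bar k)$ lies between $\frac13\log(ed/s)$ and $\log(ed/s)$, and
$$
n\bar\varepsilon/3\le H(\bar k)\le n\bar\varepsilon. \tag{13}
$$
If $p>0$ and $w^*\in\mathcal W_p(s)$, the choice $\theta=w^*$ gives $S_p(\bar\varepsilon)\le\bar k$. By (13),
$$
\varepsilon_p\le\lambda^{(2-p)/(2+p)}. \tag{14}
$$

**Proof of Corollary 2.** The upper bound is trivial for $\lambda\ge1$. Otherwise it follows from Theorem 1(a) and (14) with $p=q$, because $(2-q)/(2+q)=(L-1)/(L+1)$.

For the lower bound, take $p=q$, and take $\lambda$ small enough that $\bar\varepsilon\le\lambda^{1/3}\le1/4$. If $\|\theta-w^*\|_2\le1/4$, then at least $3s/4$ entries of $\theta$ have magnitude at least $1/(2\sqrt s)$. Hence $\|\theta\|_q^q\ge\frac38s^{1-q/2}$, and so $\kappa_q(\theta)\ge s/8$. Using (14), we get
$$
S_q(\varepsilon_q)\ge S_q(\bar\varepsilon)\ge\bar k/8=s\lambda^{-2/(L+1)}/8.
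$$
The conditions of Theorem 1(b) therefore hold. Moreover, (2), (5) and (13) give $n\varepsilon_q\ge H(\bar k)/8\ge n\bar\varepsilon/24$. ∎

**Proof of Corollary 3(a).** For a unit vector $w$, the quantity $\log\kappa_p(w)$ is the Rényi entropy of order $p/2$ of the distribution $(w_j^2)_j$. It is nonincreasing in $p$, so $\mathcal W_p(s)\subseteq\mathcal W_{p'}(s)$. Now combine Theorem 1(a), Lemma 8, and (14) with exponent $p'$. ∎

**Proof of Corollary 3(b).** Let $k=\lfloor\bar k/4\rfloor\ge\bar k/8$, and let $\varepsilon=c_2\bar\varepsilon$ for a small constant $c_2\le1/2$. By (13), $H(k)\ge n\bar\varepsilon/24$. Also $k\le d\bar\varepsilon/4\le(d-1)/8$ when $\lambda$ is small.

The sparse Varshamov–Gilbert bound (Massart, 2007, Lemma 4.10) provides a set $\Omega$ of $k$-sparse unit vectors, supported on the coordinates $2,\dots,d$, with pairwise distances at least $1/2$ and $\log|\Omega|\ge cH(k)$. Consider the targets
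$$
w_\omega=\sqrt{1-\varepsilon^2}\,e_1+\varepsilon\omega,\qquad\omega\in\Omega.
$$
For $p=0$, they are $s$-sparse. For $p>0$, they satisfy
$$
\|w_\omega\|_p^p\le1+\varepsilon^pk^{1-p/2}\le2(s/4)^{1-p/2}\le s^{1-p/2}.
$$
So they belong to $\mathcal W_p(s)$. Any two of them disagree with probability at least $\varepsilon/(2\pi)$. A classifier with error below $\varepsilon/(4\pi)$ therefore identifies $\omega$.

Draw $\omega$ uniformly from $\Omega$. For an input $x$, put $\chi=\langle x,e_1\rangle$, and let $\rho(x)$ be the probability over $\omega$ that its label differs from $\operatorname{sign}\chi$. Then $\mathbb E[\rho(x)\mid\chi]\le2\exp(-\chi^2/(8\varepsilon^2))$. The binary entropy of $\rho$ is at most $2\sqrt\rho$. By Jensen's inequality, the conditional entropy of a label given its input is at most
$$
2\sqrt2\;\mathbb E\exp\big(-\chi^2/(16\varepsilon^2)\big)\le8\varepsilon.
$$
The inputs are independent of $\omega$, so the mutual information between $\omega$ and the sample is at most $8n\varepsilon$. By Fano's inequality, identification fails with probability at least
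$$
1-\frac{8n\varepsilon+\log2}{\log|\Omega|}.
$$
We have $n\varepsilon\le24c_2H(k)$ and $H(k)\ge\log(ed)\ge\log(1/\lambda)$. The probability is thus at least $1/2$ when $c_2$ and $\lambda$ are small enough. ∎

## C Proof of Theorem 4

For each integer $k\ge1$, let $m=\lceil C_3H(k)\rceil$, where $C_3\ge3600$ is large enough for Lemma 7(iii). If $m>n/4$, the claimed bound for this $k$ is trivial. By (6), with high probability, all three conclusions of Lemma 7 hold for all the remaining $k$. We work on this event.

Let $w\in\mathcal F$ and $k=\lceil\kappa_q(w)\rceil$. Decompose $w$ as in Lemma 6, so that $\sum_{j\ge1}\|w^{(j)}\|_2\le1$. Put
$$
h=\|Pw^{(0)}\|_2,\qquad\alpha=\langle w,w^*\rangle,\qquad t=4m\alpha_+/n.
$$
By (7) and Lemma 7(i),
$$
\langle z_i,w\rangle\ge1-t\qquad\text{for all }i\in I. \tag{15}
$$
In particular, $\langle z_i,w\rangle_-\le t$ on $I$. Lemma 7(iii), applied to $w^{(0)}$ and to each $\pm w^{(j)}$, gives
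$$
\frac h3\le\operatorname{Avg}\big(\langle z_i,w^{(0)}\rangle_-\big)\le t+\sum_{j\ge1}\operatorname{Avg}|\langle z_i,w^{(j)}\rangle|\le t+1.
$$
Next, average (15) over $I$ and apply Lemma 7(ii) to each block. This gives
$$
1-t\le\frac{h+1}{20}\le\frac{3t+4}{20}.
$$
Hence $t\ge2/3$, which implies $\alpha>0$ and $\|Pw\|_2\le h+1\le3t+4\le9t$. Finally,
$$
R(w)=\frac1\pi\arctan\frac{\|Pw\|_2}{\alpha}\le\frac{36m}{\pi n}\le C\frac{H(k)}n. \qquad ∎
$$

## D Proof of Theorem 5

We track the progress of Algorithm 1 with the potential
$$
\Psi(t)=\sum_{i=1}^n\psi(t_i),\qquad\psi(\tau)=e^{-\tau_+}+\tau_-^2.
$$
We have $\psi(\tau)\le\min\{e^{-\tau},1+\tau_-^2\}$. Together with $e^a-1\le ae^a$, this gives
$$
e^{\psi(\tau)/16}\le1+\exp\big(-\tau+\tau_-^2/16\big). \tag{16}
$$
The standard normal distribution function $\Phi$ satisfies
$$
-\log\Phi(\tau)\le2\psi(\tau). \tag{17}
$$
Indeed, for $\tau\ge0$, the left side is at most $2(1-\Phi(\tau))\le e^{-\tau^2/2}\le2e^{-\tau}$. For $\tau<0$, we have $\Phi(\tau)\ge(2\pi)^{-1/2}e^{-(|\tau|+1)^2/2}$, so the left side is at most $\tau^2+2$.

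The vectors $\phi_l$ exist because each must satisfy two linear equations in three coordinates. We choose them deterministically. They are orthonormal and orthogonal to $w^*$ and $\theta$. Hence the $Z_l$ are independent $N(0,I_n)$ vectors, and they are independent of $t^{(0)}$.

Suppose for now that $K\le d/200$. Then $N\ge d/4\ge50K$, and the algorithm examines $\sum_jk_jM_j\le4\sqrt{NK}\le N$ indices. Also $\log M_j\ge c\log(ed/k_j)$. The expected maximum $\mu_j$ of $M_j$ independent standard normal variables is at least $c\sqrt{\log M_j}$. We can therefore fix a constant $c_3\le1/8$ such that
$$
\sqrt{k_j}\,\mu_j\ge2\sqrt{m_j},\qquad\text{where }m_j=c_3H(k_j).
$$
By (5), $m_{j+1}\ge m_j/2$. We show that, with high probability, $\Psi(t^{(j)})\le m_j$ at every stage.

**Initialization.** Since $\langle\theta,w^*\rangle\ge1/2$, equation (7) gives
$$
t^{(0)}_i\ge\frac{|g_i|}{2\varepsilon}-|\beta_i|-10,\qquad\beta_i=\langle z_i,\theta\rangle/\varepsilon.
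$$
Here $\beta_i$ is centered normal with variance at most one, and it is independent of $g_i$. Using (16) and $\mathbb Ee^{-|g_i|/(2\varepsilon)}\le2\varepsilon$, we get
$$
\mathbb Ee^{\psi(t_i^{(0)})/16}\le1+2\varepsilon\,\mathbb E\exp\big(|\beta_i|+10+(|\beta_i|+10)^2/16\big)\le1+C_4\varepsilon.
$$
The examples are independent and $n\varepsilon\le H(k)$. By Markov's inequality, $\Psi(t^{(0)})\le16(C_4+1)H(k)$ with probability at least $1-e^{-H(k)}$.

By (5), there is a power of two $K$ with $k\le K\le Ck$ and $c_3H(K)\ge16(C_4+1)H(k)$. We run the algorithm with this $K$, so that $\Psi(t^{(0)})\le m_0$. Choosing $c_0$ small ensures $K\le d/200$.

**Stage $j<J$.** Condition on the past, and suppose that $\Psi(t^{(j)})\le m_j$. The selection depends only on the components of the new columns along $b_j$. Their orthogonal components remain independent Gaussians. The vector $\xi_j$ has the orthogonal component of $U_j$ and the independent component $\zeta_j$ along $b_j$. Hence $\xi_j\sim N(0,I_n)$.

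The variable $\langle U_j,b_j\rangle-\zeta_j$ is a $\sqrt2$-Lipschitz function of independent standard normal variables. Its mean is $\sqrt{k_j}\mu_j\ge2\sqrt{m_j}$. With probability at least $1-e^{-m_j/4}$, it is therefore at least $\sqrt{m_j}\ge\|t^{(j)}_-\|_2$. Since $b_j\ge0$, on this event we have $U_j\ge\xi_j+t^{(j)}_-$. Equivalently,
$$
t^{(j)}+U_j\ge t^{(j)}_++\xi_j=\tfrac12\big(t^{(j+1)}-9\big). \tag{18}
$$

To bound the new potential, note that $(t_i^{(j+1)})_-\le2|\xi_{j,i}|$. For $G\sim N(0,1)$, we have $\mathbb Ee^{-2G+G^2/4}=\sqrt2e^4<80$. So (16) gives
$$
\mathbb Ee^{\psi(t_i^{(j+1)})/16}\le1+80e^{-9}e^{-(t_i^{(j)})_+}\le1+\psi(t_i^{(j)})/64.
$$
The coordinates of $\xi_j$ are independent, so Markov's inequality yields
$$
\mathbb P\big(\Psi(t^{(j+1)})>m_{j+1}\big)\le\exp\big(m_j/64-m_{j+1}/16\big)\le e^{-m_j/64}.
$$

**Last stage.** Here $k_J=1$ and $\Psi(t^{(J)})\le\frac18\log(ed)$. By (17), each unexamined index satisfies $t^{(J)}+Z_l\ge0$ with probability
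$$
\prod_{i=1}^n\Phi\big(t_i^{(J)}\big)\ge(ed)^{-1/4}.
$$
All $\lfloor\sqrt N\rfloor$ candidates fail with probability at most $\exp(-cd^{1/4})$.

**Conclusion.** The integers $k_j$ are distinct. By (6), all the stages succeed with high probability. Multiply (18) by $2^{-j}$, sum over $j<J$, and add the inequality $2^{-J}(t^{(J)}+U_J)\ge0$. The terms $t^{(1)},\dots,t^{(J)}$ cancel, which leaves
$$
t^{(0)}+\sum_{j=0}^J2^{-j}U_j\ge-9.
$$
By the definitions of $t^{(0)}$ and $U_j$, this says that $y_i\langle x_i,\theta/\varepsilon+v\rangle\ge1$ for every $i$.

Each $v_j$ is a unit vector with at most $3k_j$ nonzero entries. Hence $\|v\|_0\le6K\le Ck$ and $\|v\|_2\le2$. Inequality (4) follows from the subadditivity of $\|\cdot\|_q^q$ and from $\|v\|_q^q\le\|v\|_0^{1-q/2}\|v\|_2^q$. ∎
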